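\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lwe}{\mathsf{LWE}}
\newcommand{\lwr}{\mathsf{LWR}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Ideal}{\mathsf{Ideal}}
\newcommand{\sm}{2^{-\Omega(d)}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
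\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\stair}{stair}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\loss}{loss}

\title{Without Noise, One Hidden Layer Is Already Hard to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that polynomial-size ReLU networks with one hidden layer cannot be learned in polynomial time from exactly labeled Gaussian examples, even weakly, assuming the hardness of Learning with Errors ($\lwe$) with polynomial modulus. Unconditionally, any statistical query (SQ) learner for the same networks needs $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$ in dimension $d$. Chen, Gollakota, Klivans and Meka \cite{CGKM22} proved superpolynomial lower bounds of both kinds for two hidden layers. For one hidden layer, cryptographic hardness was known only with noisy labels \cite{SZB21,LZZ25}.

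The difficulty is that an exact label determines the gradient of a network with rational weights. We build a cascade of periodic neurons in which the later neurons supply the noise that hides the gradients of the earlier ones. The exponentially small noise needed at the end of the cascade is produced deterministically, inside the same hidden layer.
\end{abstract}

\section{Introduction}

We study the following basic regression problem. A learner sees pairs $(x,f(x))$, where $x\sim\calN(0,\Id_d)$ and $f$ is an unknown ReLU network of polynomial size. It must return an efficiently computable $h$, of any form, for which $\ex[(h(x)-f(x))^2]$ is small. The labels are \emph{exact}: nothing is added to them, and the learner may inspect as many of their digits as it has time for.

Most algorithmic work on this problem concerns networks with one hidden layer,
\begin{equation}\label{eq:net}
f(x)=a_0+\sum_{i=1}^k a_i\relu(w_i\cdot x+b_i).
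\end{equation}
Efficient algorithms exist under non-degeneracy conditions on the weights (e.g.\ \cite{JSA15,GLM18}). For networks without biases, they also exist when $k$ is constant \cite{DK24} and, by very recent work, when all $a_i$ are positive \cite{DDWZ26,Zhe26}. The general case has remained unresolved:
\begin{equation}\label{eq:question}
\text{\emph{Can networks with one hidden layer be learned efficiently from exact Gaussian examples?}}
\end{equation}

Lower bounds have approached this question from two sides. The first keeps the labels exact and allows more depth. Daniely and Vardi \cite{DV21} proved hardness for three hidden layers from local pseudorandom generators. Chen, Gollakota, Klivans and Meka \cite{CGKM22} reached two hidden layers, both in the statistical query (SQ) model and under the Learning with Rounding ($\lwr$) assumption.

The second keeps one hidden layer and perturbs the labels. Song, Zadik and Bruna \cite{SZB21} proved lattice-based hardness with adversarial noise, and Li, Zadik and Zampetakis \cite{LZZ25} did so with Gaussian noise. For noise of standard deviation $\sigma$, the latter result rests on lattice problems with approximation factor $\poly(d,1/\sigma)$, and its authors leave exponentially small noise as an open case. The restriction is tied to the hard instances. Both papers use a single periodic neuron, and lattice basis reduction learns the cosine neuron in polynomial time once the noise is exponentially small \cite{SZB21}.

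We answer Question~\ref{eq:question} in the negative. A single family of networks of the form \eqref{eq:net}, whose parameters are rationals of polynomial magnitude and bit length, is hard for SQ algorithms and, under Learning with Errors ($\lwe$), for all efficient algorithms.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c|c}
Reference & Hidden layers & Labels & Type of lower bound\\ \hline\hline
\cite{GGJKK20,DKKZ20} & 1 & exact & Correlational SQ only\\ \hline
\cite{DV21} & 3 & exact & Local pseudorandom generators\\ \hline
\cite{CGKM22} & 2 & exact & Full SQ, superpolynomial\\ \hline
\cite{CGKM22} & 2 & exact & Superpolynomial hardness of $\lwr$\\ \hline
\cite{SZB21,LZZ25} & 1 & noisy & Worst-case lattice problems\\ \hline
\emph{This work} & 1 & exact & Full SQ, $2^{\Omega(d)}$\\ \hline
\emph{This work} & 1 & exact & $\lwe$; worst-case lattice problems
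\end{tabular}
\caption{Lower bounds for learning polynomial-size ReLU networks with Gaussian inputs.}
\end{table}

\paragraph{SQ Lower Bound} We normalize our networks so that $\ex[f^2]=1\pm\sm$. The zero hypothesis then has loss essentially $1$, and we show that it is hard to do noticeably better.

\begin{theorem}[SQ lower bound for one hidden layer (informal), see Theorem~\ref{thm:sq}]\label{thm:sq-informal}
There is a constant $c>0$ such that no SQ algorithm making $2^{cd}$ queries of tolerance $2^{-cd}$ learns normalized $\poly(d)$-size one-hidden-layer ReLU networks over $\calN(0,\Id_d)$ to squared loss $1-2^{-cd}$.
\end{theorem}

For comparison, the main theorem of \cite{CGKM22} uses two hidden layers, concerns inverse polynomial loss, and applies to tolerances no smaller than $2^{-(\log d)^{2-\Omega(1)}}$.

\paragraph{Cryptographic Lower Bound} SQ lower bounds are limited evidence for noise-free problems, because they do not cover lattice basis reduction. Our main result applies to all algorithms.

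\begin{theorem}[Hardness from $\lwe$ (informal), see Theorem~\ref{thm:crypto} and Corollary~\ref{cor:crypto}]\label{thm:crypto-informal}
Suppose that normalized $\poly(d)$-size one-hidden-layer ReLU networks can be learned from exact Gaussian examples to squared loss $1-1/\poly(d)$ in polynomial time. Then $\lwe$ with polynomial modulus can be solved in polynomial time. Consequently, a polynomial-time quantum algorithm approximates $\mathsf{GapSVP}$ within a polynomial factor in the worst case.
\end{theorem}

This is the worst-case assumption under which \cite{LZZ25} handle inverse polynomial noise. Under a subexponential form of $\lwe$, our time lower bound becomes $2^{d^{\Omega(1)}}$, and networks of polylogarithmic width are already hard for polynomial time. The theorem remains true if each example also includes the exact gradient $\nabla f(x)$ (Remark~\ref{rem:gradient}).

\subsection{Discussion and Related Work}

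\paragraph{Hardness with exact labels.} The lifts of \cite{DV21,CGKM22} spend a layer on discretizing the input, so they do not reach one hidden layer. Qian \cite{Qia26} recently based noise-free hardness on worst-case lattice problems, for two hidden layers and inputs uniform on a finite grid. To our knowledge, no cryptographic hardness result for Question~\ref{eq:question} was previously known. With label queries, one-hidden-layer networks are learnable in polynomial time \cite{CKM21}. Theorem~\ref{thm:crypto-informal} therefore separates queries from exact random examples for this class.

\paragraph{SQ bounds without noise.} The result closest to Theorem~\ref{thm:sq-informal} is due to Diakonikolas, Kane, Ren and Sun \cite{DKRS23}. They prove a $2^{d^{\Omega(1)}}$ SQ lower bound for the cosine neuron with a direction drawn uniformly from the sphere, with no lower limit on the noise. In view of their work, an SQ bound for one hidden layer with infinitely precise weights is to be expected. Our class is finite, with $2^{\poly(d)}$ members. Such classes are subject to the observation of Vempala and Wilmes \cite{VW19} that polynomially many queries suffice whenever distinct members disagree almost everywhere. Our networks avoid it because their affine pieces come from a common grid, so that distinct networks can agree on sets of positive measure.

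\paragraph{Borrowed techniques.} Hiding a direction by matching Gaussian moments goes back to \cite{DKS17}. Shifting the public part of an $\lwe$ sample to obtain a key-dependent message is from \cite{ACPS09}. Rejection sampling of such samples appears in \cite{BRST21}, and their conversion to Gaussian inputs in \cite{GVV22}. We obtain deterministic pseudorandom bits by rounding, as in \cite{BPR12}. Our SQ bound ends with the variance argument of \cite{CGKM22}, who credit it to Bogdanov. The new ingredients are the cascade, the simulation of gradients in Lemma~\ref{lem:main}, and the mask.

\paragraph{Open questions} Our construction leaves two natural cases untouched.
\begin{itemize}[leftmargin=*]
\item \textbf{Networks without biases.} We use biases and output weights of both signs. Giving up both makes the problem easy \cite{DDWZ26,Zhe26}. Does hardness survive the loss of just one?
\item \textbf{Small networks with short weights.} Our width is a large polynomial in the number of relevant coordinates, and we have not optimized it. Some of our hidden units are exponentially close to one another. We do not know whether weights with $O(\log d)$ bits suffice.
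\end{itemize}

\subsection{Technical Overview}

Near almost every point $x$, a network with rational parameters is an affine function with rational coefficients. Since $1,x_1,\dots,x_d$ are almost surely linearly independent over the rationals, the exact label determines these coefficients. For a periodic neuron $g(w\cdot x)$ this gives away the direction of $w$. We therefore aim to make the pair $(f(x),\nabla f(x))$ pseudorandom.

\paragraph{Hiding one gradient.} Let $s\in\{\pm1\}^d$ be a secret and $\hat s=s/\sqrt d$. The gradient of a periodic neuron in direction $s$ is a random multiple of $\hat s$. We design a periodic piecewise linear $g$ whose slope at a random point has the low-order moments of a standard Gaussian $Z$. The point is the identity
\[
\kappa Z\hat s+\calN(0,\Id-\kappa^2\hat s\hat s^\top)=\calN(0,\Id).
\]
Noise that is slightly too narrow in the direction $\hat s$ thus hides the marginal law of the gradient. The gradient is still correlated with $x$, and the reduction must reproduce this correlation without knowing $s$. When $\kappa$ is a small inverse polynomial, the relevant likelihood ratio is $1$ plus a Fourier series with small total mass. An $\lwe$ sample gives an unbiased estimate of any one term of this series that depends on $x$, and this suffices for rejection sampling.

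\paragraph{The cascade.} Read in reverse, this step replaces Gaussian noise by one neuron and slightly less Gaussian noise. We repeat it with fresh secrets, choosing each neuron relative to the covariance that remains. The covariance shrinks at nearly the same rate in all directions. After polynomially many steps, a network with exponentially small noise on its value and gradient is indistinguishable from pure noise.

\paragraph{Removing the last noise.} If $\Lambda_0$ is an affine function with exponentially small coefficients, then
\[
\relu(w\cdot x+b+\Lambda_0(x))-\relu(w\cdot x+b)=\Lambda_0(x)\,\mathbf 1[w\cdot x+b>0]
\]
outside a set of exponentially small measure. At this scale, one hidden layer can therefore multiply an affine function by a pseudorandom bit. The affine pieces of the cascade have coefficients with polynomially many digits. We add a pseudorandom number to each coefficient, one bit at a time, and this covers all the low-order digits. The remaining noise can then be dropped.

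\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

Throughout, $d$ is sufficiently large and all implied constants are absolute. We write $\T=\R/\Z$ and $\calN_d=\calN(0,\Id_d)$, and $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $U,U_i$ denote uniform variables on $[-1,1]$, the letters $Z,\nu$ denote standard Gaussians, and $\xi\sim\calN_d$. Each of these is independent of everything else. We write $X\approx Y$ if the total variation distance between $X$ and $Y$ is $\sm$. A procedure is \emph{efficient} if it takes time $\poly(d)$ except with probability $\sm$.

All our networks have rational parameters. The \emph{size} of \eqref{eq:net} is the maximum of the width $k$, the magnitudes of the parameters, and their bit lengths.

\subsection{Learning models}

Let $\calF$ be a distribution over networks. A \emph{$(T,\eps)$-learner} for $\calF$ receives independent examples $(x,f(x))$ with $x\sim\calN_d$, runs in time $T$, and outputs a hypothesis $h$ that can be evaluated in time $T$. With probability at least $1/2$ over $f\sim\calF$, the examples and its own coins, it must achieve $\ex[(h(x)-f(x))^2]\le1-\eps$. Lower bounds for this average-case task apply to worst-case learners as well. An \emph{SQ learner} receives no examples. It adaptively submits measurable functions $\phi:\R^d\times\R\to[-1,1]$ and is told $\ex[\phi(x,f(x))]$ up to an adversarial error of at most $\tau$, the \emph{tolerance}.

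We describe reductions using exact real arithmetic. They also apply to Turing machines that read as many digits of $x$ and $f(x)$ as their time bound $T$ permits. The only discontinuous steps that affect the output are comparisons with fresh uniform variables, locating a linear form in $x$ or an $\lwe$ label among breakpoints, rounding to a grid, and reading digits. Up to total variation distance $\sm$, the quantity involved is always either a known rational or a variable with density at most $2^{\poly(d)}$. Carrying $\poly(d,T)$ digits therefore costs an error of $\sm$ per sample and a polynomial increase in time.

\subsection{Learning with Errors}

The \emph{advantage} of a test is the difference between its acceptance probabilities in two experiments.

\begin{definition}
Let $\chi$ be an efficiently samplable distribution on $\Z$. In $\lwe_{n,q,\chi}$, one must tell samples $(a,\,w\cdot a+e\bmod q)$ from uniform elements of $\Z_q^n\times\Z_q$. Here $w\in\Z_q^n$ is a uniform secret shared by all samples, $a$ is uniform, and $e\sim\chi$.

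In \emph{torus $\lwe$} with noise $\beta$, one must tell samples $(a,\,s\cdot a+e\bmod1)$ from uniform elements of $\T^d\times\T$. Here the secret $s\in\{\pm1\}^d$ is uniform, $a\in\T^d$ is uniform, and $e\sim\calN(0,\beta^2)$.

The best advantages achievable with $M$ samples in time $T$ are denoted by $\Adv_{n,q,\chi}(M,T)$ and $\Adv_\beta(M,T)$, respectively.
\end{definition}

All our reductions are uniform, since the index in each hybrid argument can be chosen at random.

\begin{theorem}[\cite{Reg09}]\label{thm:regev}
Let $q=\poly(n)$ be a prime with $q\ge n^2$, and let $\chi$ be $\calN(0,n^2)$ rounded to the nearest integer. A polynomial-time test for $\lwe_{n,q,\chi}$ with advantage $1/\poly(n)$ yields polynomial-time quantum algorithms for $\mathsf{GapSVP}$ and $\mathsf{SIVP}$ in dimension $n$ with approximation factor $\wt O(q)$.
\end{theorem}

We use three standard facts, proved in Appendix~\ref{app:lwe} in the form we need. Lemma~\ref{lem:binary} follows \cite{GKPV10}, and Lemma~\ref{lem:lift} follows \cite{Pei10,GVV22}.

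\begin{lemma}\label{lem:stat}
If $\beta\le1/2$, then $\Adv_\beta(M,\infty)\le2^{-d/2}\beta^{-M/2}$.
\end{lemma}

\begin{lemma}\label{lem:binary}
Let $q$ be odd, $d\ge2n\log_2q$, and $\ex_{e\sim\chi}|e|\le B$ with $B\ge1$. Then
\[
\Adv_\beta(M,T)\le(2d+1)\Adv_{n,q,\chi}(M,\,T+M\poly(d))+\frac{4MdB}{q\beta}+2^{-d/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:lift}
Let $W\in\R^{d\times d}$ have all singular values in $[\sqrt d,2d]$. Given $W$, there is an efficient randomized map from $a\in\T^d$ to $x\in\R^d$ such that $W^\top x\equiv a\pmod1$ always, and $x\approx\calN_d$ when $a$ is uniform.
\end{lemma}

\section{Pseudorandom Networks with One Hidden Layer}\label{sec:main}

Both lower bounds follow from the next theorem. It says that the examples of a random network look like samples from a fixed distribution whose labels cannot be predicted.

\begin{theorem}\label{thm:prf}
There are a constant $C_0$, an efficiently samplable distribution $\calF_d$ over one-hidden-layer ReLU networks on $\R^d$, and a distribution $\calD_0$ on $\R^d\times\R$ with the following properties.
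\begin{enumerate}[label=(\alph*)]
\item Every $f$ in the support of $\calF_d$ has size at most $d^{C_0}$ and satisfies $\sup|f|\le d^{C_0}$.
\item Let $\clip$ be the projection onto $[-d^{C_0},d^{C_0}]$, and let $\loss_h(x,y)=(\clip h(x)-\clip y)^2$. Then $\ex_{\calD_0}[\loss_h]\ge1-\sm$ for every $h$, and $\ex_{\calD_0}[\loss_0]=1\pm\sm$.
\item Let $m\ge1$, $M\ge6m$ and $0<\beta\le1/8$. A time-$T$ test distinguishes $m$ exact Gaussian examples of a single $f\sim\calF_d$ from $m$ independent samples of $\calD_0$ with advantage at most
\[
d^{C_0}\Big(\Adv_{1/8}(M,T')+\Adv_\beta(m,T')+m\beta+e^{-M/24}\Big)+M\sm,
\]
where $T'=T+Md^{C_0}$. The case $T=\infty$ is allowed.
\end{enumerate}
\end{theorem}

The distribution $\calF_d$ does not depend on $m$, $\beta$ or $T$. We may thus choose $\beta$ after the learner has been fixed. The construction uses the parameters
\begin{equation}\label{eq:params}
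K=d^{14},\quad L=2dK,\quad \mu=1-\frac1K,\quad \rho=1-\frac dK,\quad \kappa=\sqrt{1-\rho^2}\le\sqrt2\,d^{-6.5},\quad \alpha=d^{-6}.
\end{equation}

\subsection{The Cascade}

Our first gadget is a periodic function whose value and slope imitate a uniform variable and an independent Gaussian.

\begin{lemma}\label{lem:profile}
In time $\poly(d)$ one can compute a rational $P\in[3,8]$ and a continuous, $1$-periodic, piecewise linear $g:\R\to[-1,1]$ with the following properties. It has $O(d^3\log d)$ pieces per period, with rational breakpoints and values. The rescaled slope $\dot g=g'/P$ satisfies $|\dot g|\le3\sqrt d$. Finally,
\[
\Big|\int_0^1g(t)^i\,\dot g(t)^j\,dt-\ex[U^i]\ex[Z^j]\Big|\le2^{-d}\qquad\text{for all }0\le i,j\le2d.
\]
\end{lemma}

For $s\in\{\pm1\}^d$, let $\hat s=s/\sqrt d$ and $D_s=\Id-ss^\top/K$. This matrix multiplies $\hat s$ by $\rho$ and fixes its orthogonal complement. Draw independent uniform secrets $s_0,\dots,s_{L-1}\in\{\pm1\}^d$ and define
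\begin{equation}\label{eq:cascade}
A_j=D_{s_0}D_{s_1}\cdots D_{s_{j-1}},\qquad W_j=d\mu^{-j}A_j,\qquad w_j=W_js_j,\qquad F_j(x)=\sum_{i<j}\mu^ig(w_i\cdot x),
\end{equation}
with $A_0=\Id$. The \emph{cascade} is $F=F_L$. Observe that $A_j$, $W_j$ and $F_j$ depend only on $s_0,\dots,s_{j-1}$. We need two elementary estimates, proved in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:cond}
With probability $1-\sm$, we have $\|\mu^{-j}A_j-\Id\|\le1/2$ for all $0\le j\le L$.
\end{lemma}

\begin{lemma}\label{lem:component}
For $K\le N\le L+K$ there is an efficiently samplable variable $Y_N$, independent of $\nu$, such that $\sum_{i=1}^N\mu^iU_i\approx\nu/\alpha+Y_N$.
\end{lemma}

The next lemma simulates the noisy value and gradient of one neuron without knowing its secret. For $a$ uniform on $\T^d$, define the distributions
\[
\Real_s=\big(a,\ \alpha g(s\cdot a)+\nu,\ \kappa\,\dot g(s\cdot a)\,\hat s+D_s\xi\big),\qquad \Ideal=\big(a,\ \alpha U+\nu,\ \xi\big).
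\]

\begin{lemma}[Main lemma]\label{lem:main}
There is an efficient procedure that takes one element of $\T^d\times\T$ and either rejects or outputs a triple, with the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item For every $s$, given a torus $\lwe$ sample with secret $s$ and noise $1/8$, it accepts with probability at least $1/3$. Conditioned on acceptance, its output is $\approx\Real_s$.
\item Given a uniform input, it accepts with probability at least $1/3$. Conditioned on acceptance, its output is $\approx\Ideal$.
\end{enumerate}
\end{lemma}

We postpone the proofs of Lemmas~\ref{lem:profile} and~\ref{lem:main} to Section~\ref{sec:proofs} and first derive Theorem~\ref{thm:prf}. Put
\[
\Lambda=Pd^{3/2}/\kappa\le\poly(d),\qquad V_j=\sum_{i=j}^{L+K}\mu^iU_i,
\]
so that $|V_j|\le\mu^jK$. For $0\le j\le L$, the experiment $\mathsf H_j$ draws the secrets once and outputs $m$ triples
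\begin{equation}\label{eq:hybrid}
\big(x,\ F_j(x)+V_j,\ \nabla F_j(x)+\Lambda A_j\xi\big),
\end{equation}
using fresh $x\sim\calN_d$, $V_j$ and $\xi$ for each triple. In $\mathsf H_0$ the triples are $(x,V_0,\Lambda\xi)$ and involve no secrets.

\begin{lemma}\label{lem:hybrid}
For $M\ge6m$, a time-$T$ test distinguishes $\mathsf H_L$ from $\mathsf H_0$ with advantage at most
\[
L\big(\Adv_{1/8}(M,\,T+M\poly(d))+2e^{-M/24}\big)+M\sm.
\]
\end{lemma}

\begin{proof}
Fix $j<L$. We convert $M$ torus $\lwe$ samples into $\mathsf H_{j+1}$, and $M$ uniform samples into $\mathsf H_j$.

Draw $s_0,\dots,s_{j-1}$, and abort if $\|\mu^{-j}A_j-\Id\|>1/2$. By Lemma~\ref{lem:cond} this has probability $\sm$. Otherwise the singular values of $W_j$ lie in $[d/2,3d/2]$. Apply Lemma~\ref{lem:main} to each input and keep the first $m$ outputs. By a Chernoff bound, there are enough outputs except with probability $e^{-M/24}$. Given the secret, they are independent. For each output $(a,y,z)$, use Lemma~\ref{lem:lift} to draw $x$ with $W_j^\top x\equiv a$, draw a fresh $Y=Y_{L+K-j}$, and return
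\[
\big(x,\ F_j(x)+\mu^j(y/\alpha+Y),\ \nabla F_j(x)+\Lambda A_jz\big).
\]

Suppose that $(a,y,z)\sim\Real_s$, and regard the unknown $s$ as $s_j$. Then $x\approx\calN_d$ and $w_j\cdot x=s\cdot W_j^\top x\equiv s\cdot a$. The second entry is
\[
F_j(x)+\mu^jg(w_j\cdot x)+\mu^j(\nu/\alpha+Y),
\]
and its last term is $\approx V_{j+1}$ by Lemma~\ref{lem:component}. Since $\Lambda\kappa A_j\hat s=PdA_js=P\mu^jw_j$, the third entry is
\[
\nabla F_j(x)+\mu^jg'(w_j\cdot x)\,w_j+\Lambda A_jD_s\xi=\nabla F_{j+1}(x)+\Lambda A_{j+1}\xi.
\]
The variables $x,\nu,Y,\xi$ are independent, so we obtain a triple of $\mathsf H_{j+1}$ up to error $\sm$.

If instead $(a,y,z)\sim\Ideal$, the noise in the second entry is $\mu^jU+\mu^j(\nu/\alpha+Y)\approx V_j$, and the noise in the third is $\Lambda A_j\xi$. We obtain a triple of $\mathsf H_j$ up to error $\sm$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Removing the Noise via Masking}

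For $x$ in the interior of a linear region of $F$, write
\[
[F]_x=\big(F(x)-\nabla F(x)\cdot x,\ \nabla F(x)\big)\in\R^{d+1}.
\]
Then $F(x)=[F]_x\cdot\bar x$, where $\bar x=(x_0,x_1,\dots,x_d)$ and $x_0=1$. Let $Q_0$ be a common denominator of the slopes and intercepts of $g$ on $[0,1]$. By periodicity it serves for all pieces of $g$. Both $\mu^j$ and the entries of $\mu^jw_j=dA_js_j$ lie in $K^{-j}\Z$. Hence
\begin{equation}\label{eq:grid}
[F]_x\in Q^{-1}\Z^{d+1},\qquad\text{where }Q=Q_0K^L.
\end{equation}
The integer $Q$ has $\poly(d)$ bits and does not depend on the secrets. Let $\ell$ be the integer for which $\Delta=2^\ell/Q$ lies in $(2^{-d-1},2^{-d}]$. Then $1\le\ell\le\poly(d)$.

Let $\bit(t)=\mathbf 1[t\bmod1\in[0,1/2)]$ and $R=2d^2$. Our second gadget is
\[
\stair(t)=\sum_{k=-2R}^{2R-1}(-1)^k\relu(t-k/2).
\]
It takes values in $[0,R]$, and its slope at any $t\in(-R,R)\setminus\frac12\Z$ is $\bit(t)$. Draw further independent uniform secrets $s_{i,r}\in\{\pm1\}^d$ for $0\le i\le d$ and $0\le r<\ell$. The \emph{mask} is
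\[
G(x)=\sum_{i=0}^d\sum_{r=0}^{\ell-1}\Big(\stair\big(d\,s_{i,r}\cdot x+2^rx_i/Q\big)-\stair\big(d\,s_{i,r}\cdot x\big)\Big).
\]

\begin{lemma}\label{lem:mask}
Define $p(x)\in\R^{d+1}$ by $p_i(x)=Q^{-1}\sum_{r<\ell}2^r\bit(d\,s_{i,r}\cdot x)$. For any secrets, with probability $1-\sm$ over $x\sim\calN_d$, the function $G$ is affine near $x$ with coefficient vector $p(x)$. In particular, $G(x)=p(x)\cdot\bar x$.
\end{lemma}

\begin{proof}
Each $t=d\,s_{i,r}\cdot x$ has law $\calN(0,d^3)$. Except with probability $\sm$, all of these $\poly(d)$ numbers lie in $(-R,R)$ at distance more than $d2^{-d}$ from $\frac12\Z$, and all $|x_i|\le\sqrt d$. Since $|2^rx_i/Q|\le\sqrt d\,2^{-d}$, the points $t$ and $t+2^rx_i/Q$ then lie inside the same piece of $\stair$. The corresponding summand equals $\bit(t)\,2^rx_i/Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prf}]
Let $g^R$ be the continuous function that equals $g$ on $[-R,R]$ and is constant on each side of this interval. It is a constant plus a linear combination of $\poly(d)$ ReLUs. Fix a rational $\lambda\in(0,1]$ with $O(d)$ bits such that $\lambda^2\Var(V_0)=1\pm2^{-d}$. A draw from $\calF_d$ is
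\begin{equation}\label{eq:final}
f(x)=\lambda\Big(\sum_{j<L}\mu^jg^R(w_j\cdot x)+G(x)\Big),
\end{equation}
except that we take $f=0$ if the event in Lemma~\ref{lem:cond} fails. On that event, $\|w_j\|\le\frac32d^{3/2}$. Every ReLU in \eqref{eq:final} is applied to an affine function of $x$. The width, the magnitudes and the bit lengths are all $\poly(d)$, and $|f|\le K+(d+1)\ell R$. This proves (a).

To define $\calD_0$, let $p$ be uniform on the grid box $Q^{-1}\{0,\dots,2^\ell-1\}^{d+1}$. Let $\lfloor\cdot\rceil_Q$ round each coordinate to the nearest multiple of $1/Q$. Consider the randomized map
\[
\Pi(x,v,\gamma)=\Big(x,\ \lambda\big(\lfloor(v-\gamma\cdot x,\ \gamma)\rceil_Q+p\big)\cdot\bar x\Big),
\]
which uses a fresh $p$ each time. We let $\calD_0$ be the law of $\Pi(x,V_0,\Lambda\xi)$ with $x\sim\calN_d$. Its label differs from $\lambda V_0$ by at most $2^{-d}\|\bar x\|_1$. The variable $\lambda V_0$ is independent of $x$, is bounded by $K\le d^{C_0}$, and has mean $0$ and variance $1\pm2^{-d}$. Since $\loss_h$ is $4d^{C_0}$-Lipschitz in the label, (b) follows.

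For (c), we pass from the real examples to $\calD_0$ in four steps.

\emph{Step 1: write the label in terms of coefficients.} Replace each label $f(x)$ by $\lambda([F]_x+p(x))\cdot\bar x$. The two agree unless the event of Lemma~\ref{lem:cond} or Lemma~\ref{lem:mask} fails, or some $|w_j\cdot x|\ge R$. As $R\ge\sqrt d\,\|w_j\|$, the total cost is $m\sm$.

\emph{Step 2: make the mask random.} For one pair $(i,r)$ at a time, replace the bits $\bit(d\,s_{i,r}\cdot x)$ in all $m$ examples by independent fair bits. Given $m$ pairs $(a,b)\in\T^d\times\T$, a reduction lifts each $a$ to $x$ by Lemma~\ref{lem:lift} with $W=d\Id$. It uses $\bit(b)$ in position $(i,r)$, and it draws all other secrets and fair bits itself. If the pairs are uniform, $\bit(b)$ is an independent fair bit. If they are torus $\lwe$ samples with secret $s$ and noise $\beta$, then $d\,s\cdot x\equiv s\cdot a$ is uniform on $\T$. So $\bit(b)\ne\bit(d\,s\cdot x)$ with probability at most $2\ex|e|\le2\beta$. The total cost is at most
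\[
(d+1)\ell\,\big(\Adv_\beta(m,T')+2m\beta+m\sm\big).
\]
The labels are now $\lambda([F]_x+p)\cdot\bar x$, with a fresh uniform $p$ in each example.

\emph{Step 3: insert noise under the mask.} Replace the examples by the images under $\Pi$ of the triples of $\mathsf H_L$. For such a triple, the vector being rounded is $[F]_x+\zeta$, where
\[
\zeta=\big(V_L-\Lambda(A_L\xi)\cdot x,\ \Lambda A_L\xi\big).
\]
On the event of Lemma~\ref{lem:cond}, $\ex\|\zeta\|_1\le\poly(d)\mu^L\le\poly(d)e^{-2d}$. By \eqref{eq:grid}, rounding gives $[F]_x+\zeta'$ with $\zeta'\in Q^{-1}\Z^{d+1}$ and $\|\zeta'\|_1\le2\|\zeta\|_1$. For a fixed grid vector $\zeta'$, the total variation distance between $p$ and $p+\zeta'$ is at most $\|\zeta'\|_1/\Delta$. The cost per example is thus at most $\poly(d)\,2^de^{-2d}=\sm$.

\emph{Step 4: remove the cascade.} Replace $\mathsf H_L$ by $\mathsf H_0$, at the cost given in Lemma~\ref{lem:hybrid}. The examples are now independent samples from $\calD_0$.

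Adding the four costs and taking $C_0$ large enough proves (c).
\end{proof}

\begin{remark}\label{rem:gradient}
Every step above produces the entire coefficient vector of the affine piece at $x$. Hence (c), and with it both lower bounds, also holds for examples $(x,f(x),\nabla f(x))$, with $\calD_0$ extended accordingly.
\end{remark}

\subsection{Proofs of Lemmas~\ref{lem:profile} and~\ref{lem:main}}\label{sec:proofs}

The function $g$ will climb from $-1$ to $1$ and come back, with a slope that depends on its current height. To make the slope nearly independent of the height, we solve a splitting problem of Hobby--Rice type \cite{HR65}. We do so by repeated halving, in the manner of \cite{AG21}.

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Put $\eta=d^{-10d}$.

\emph{Slopes.} The Gauss--Hermite rule with $2d$ nodes is symmetric, has positive weights, and reproduces the moments of $Z$ up to degree $4d-1$. Its $d$ positive nodes are at most $2\sqrt{2d}$. Their inverse squares sum to $d$, as one reads off from the two lowest coefficients of the Hermite polynomial, so they are at least $d^{-1/2}$. Computing the rule to $O(d\log d)$ bits gives rationals $v_1,\dots,v_d\in[1/d,3\sqrt d]$ and a rational probability vector $(q_1,\dots,q_d)$ with
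\[
\Big|\sum_bq_bv_b^j-\ex[Z^j]\Big|\le\eta\qquad\text{for all even }j\le2d.
\]
Let $\sigma=\sum_bq_bv_b$. H\"older's inequality with the second and fourth moments gives $0.55\le\sigma\le1.01$. Put $\pi_b=q_bv_b/\sigma$, so that $\sum_b\pi_b=1$.

\emph{Heights.} We partition $[-1,1]$ into sets $E_1,\dots,E_d$, made of $O(d^3\log d)$ dyadic intervals in total, such that
\begin{equation}\label{eq:split}
\Big|\int_{E_b}y^i\,dy-\pi_b\int_{-1}^1y^i\,dy\Big|\le\eta\qquad\text{for }1\le b\le d,\ 0\le i\le2d.
\end{equation}
There are $J=d(2d+1)$ conditions. We maintain a partition into \emph{settled} intervals, each assigned to one $E_b$, and \emph{unsettled} intervals. The invariant is that all $J$ conditions can be met with zero error by sharing each unsettled interval $I$ among the sets, with weights $\theta_{I,b}\ge0$ satisfying $\sum_b\theta_{I,b}=1$. Initially $[-1,1]$ is unsettled, and the weights $\pi_b$ work.

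In each round, halve all unsettled intervals. The linear program for $\theta$ stays feasible, since both halves can inherit the old weights. Compute a vertex of it. The number of nonzero coordinates of a vertex is at most $J$ plus the number of unsettled intervals, and each interval has at least one. So at most $J$ intervals are shared, and we settle the others according to the vertex. After $r$ rounds there are at most $1+rJ$ intervals, and the unsettled ones have total length at most $J2^{1-r}$. For some $r=O(d\log d)$ this length is below $\eta$, and assigning them arbitrarily gives \eqref{eq:split}. Each linear program has rational data of polynomial size.

\emph{The function.} Let $g_0$ start at $g_0(0)=-1$ and increase to $1$, with slope $v_b$ whenever its value lies in $E_b$. By \eqref{eq:split}, this takes time
\[
H=\sum_b|E_b|/v_b=2/\sigma\pm d^2\eta.
\]
Extend $g_0$ to an even function of period $P=2H\in[3,8]$, and let $g(t)=g_0(Pt)$. Then $\dot g(t)=g_0'(Pt)$. For odd $j$, the mixed moments vanish by symmetry. For even $j$, a change of variables gives
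\[
\int_0^1g^i\dot g^j\,dt=\frac1H\sum_bv_b^{j-1}\int_{E_b}y^i\,dy=\frac{2}{\sigma H}\ex[U^i]\sum_bq_bv_b^j\pm d(9d)^d\eta.
\]
This differs from $\ex[U^i]\ex[Z^j]$ by at most $\poly(d)(9d)^d\eta\le2^{-d}$.
\end{proof}

For the main lemma, we need to sample one term of a Fourier expansion without computing the whole expansion. Write $\psi(t)=\exp(2\pi\mathrm it)$.

\begin{definition}
A function $\Phi(t,u)$ on $\T\times\R$ has \emph{cost at most $C$} if one can efficiently sample $(c,k,\omega)\in\mathbb C\times\Z\times\R$ such that $|c|\le C$ always and $\Phi(t,u)=\ex[c\,\psi(kt+\omega u)]$ for all $t,u$.
\end{definition}

\begin{lemma}\label{lem:cost}
\begin{enumerate}[label=(\alph*)]
\item If $\Phi_1,\Phi_2$ have costs at most $C_1,C_2$, then $\Phi_1+\Phi_2$ has cost at most $C_1+C_2$, and $\Phi_1\Phi_2$ has cost at most $C_1C_2$. If $\Phi$ has cost at most $C\le1$, then $e^\Phi-1$ has cost at most $e^C-1$.
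\item Let $\delta=2^{-d}$ and $\wt g(t)=(g(t+\delta)-g(t))/(P\delta)$. Both $g(t)$ and $\wt g(t)$ have cost at most $d^5$. Moreover $|\wt g|\le3\sqrt d$, and $\wt g=\dot g$ outside a subset of $\T$ of measure $\sm$.
\item Let $\tri$ be the triangle wave of period $4\sqrt d$ with $\tri(u)=u$ for $|u|\le\sqrt d$. Then $\tri(u)$ has cost $O(\sqrt d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the sum, run the $i$th sampler with probability $C_i/(C_1+C_2)$ and divide its coefficient by this probability. For the product, run both samplers independently, multiply the coefficients, and add the frequencies. For the exponential, choose $N\ge1$ with probability $C^N/(N!(e^C-1))$, sample a term of $\Phi^N$, and multiply its coefficient by $(e^C-1)/C^N$.

(b) The jumps of $g'$ over one period have total magnitude $O(V)$, where $V=d^{3.5}\log d$. The Fourier coefficients of $g$ have closed forms. The constant one is at most $1$ in magnitude, and the $k$th is $O(V/k^2)$ for $k\ne0$. The coefficients of $\wt g$ are obtained by multiplying by $(\psi(k\delta)-1)/(P\delta)$. For both functions, the $k$th coefficient is therefore
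\[
O(V)\cdot\min\big(1/|k|,\ 1/(\delta k^2)\big)\qquad(k\ne0).
\]
Round these bounds up to be constant on each dyadic range of $|k|$. Their sum is $O(Vd)\le d^5$. Sample $k$ proportionally to its bound, and output its coefficient divided by its probability. Finally, $\wt g(t)$ is the average of $\dot g$ over $[t,t+\delta]$, which equals $\dot g(t)$ unless this interval contains a breakpoint.

(c) The coefficient of $\tri$ at frequency $k/(4\sqrt d)$ is $O(\sqrt d/k^2)$, and it vanishes at $k=0$. We sample as in (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\mathsf B$ be the law of $(a,y,z)$ with independent entries, where $a$ is uniform on $\T^d$, $y\sim\calN(0,1)$ and $z\sim\calN_d$. Write $t=s\cdot a$ and $u=\hat s\cdot z$. Given $a$, the distribution $\Real_s$ changes the laws of $y$ and $u$ to $\calN(\alpha g(t),1)$ and $\calN(\kappa\dot g(t),\rho^2)$, and changes nothing else. Its density relative to $\mathsf B$ is therefore $\exp\Gamma(g(t),\dot g(t);y,u)$, where
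\begin{equation}\label{eq:llr}
\Gamma(v_0,v_1;y,u)=\alpha v_0y-\frac{\alpha^2v_0^2}2-\ln\rho+\frac{2\kappa v_1u-\kappa^2v_1^2-\kappa^2u^2}{2\rho^2}.
\end{equation}
The density of $\Ideal$ relative to $\mathsf B$ is $r(y)=\ex[\exp(\alpha Uy-\alpha^2U^2/2)]$. This function can be computed efficiently, and it is $1\pm o(1)$ for $|y|\le\sqrt d$. Since $\kappa Z+\rho\nu$ is a standard Gaussian, we have the exact identity
\begin{equation}\label{eq:identity}
\ex_{U,Z}[\exp\Gamma(U,Z;y,u)]=r(y)\qquad\text{for all }y,u.
\end{equation}

\emph{The average over $t$.} We claim that
\begin{equation}\label{eq:average}
\int_0^1\exp\Gamma(g(t),\dot g(t);y,u)\,dt=r(y)\pm\sm\qquad\text{whenever }|y|,|u|\le\sqrt d.
\end{equation}
For such $y$ and $u$, the function $\Gamma$ is a quadratic polynomial in $(v_0,v_1)$. By \eqref{eq:params}, the absolute values of its coefficients sum to at most $d^{-5}$. Thus $\sum_{i\le d}\Gamma^i/i!$ has degree at most $2d$, and the absolute values of its coefficients sum to at most $2$. By Lemma~\ref{lem:profile}, its means under $(g,\dot g)$ and under $(U,Z)$ differ by at most $2^{1-d}$.

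The Taylor remainder is at most $|\Gamma|^{d+1}\max(1,e^\Gamma)/(d+1)!$. At $(g,\dot g)$ we have $|\Gamma|\le1$. At $(U,Z)$ we have $|\Gamma|\le d^{-5}(1+Z^2)$, and also $\Gamma\le1+|Z|$ because the coefficient of $v_1^2$ is negative. Since $\ex[(1+Z^2)^{2d+2}]\le(4d+5)^{2d+2}$, Cauchy--Schwarz shows that the mean remainder is $O(1/(d+1)!)$ in both cases. Together with \eqref{eq:identity}, this proves \eqref{eq:average}.

\emph{The Fourier expansion.} For $|y|\le\sqrt d$, define
\[
\Phi_y(t,u)=\exp\Gamma\big(g(t),\wt g(t);y,\tri(u)\big).
\]
This function of two variables does not involve $s$. By Lemma~\ref{lem:cost} and \eqref{eq:llr}, its exponent has cost
\[
O\big(\alpha d^{5.5}+\alpha^2d^{10}+d^{-13}+\kappa d^{5.5}+\kappa^2d^{10}+\kappa^2d\big)=O(d^{-1/2}).
\]
So $\Phi_y-1$ has cost $O(d^{-1/2})$. Let $(c,k,\omega)$ be drawn from its sampler. Integrating over $t$ removes exactly the terms with $k\ne0$, so
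\begin{equation}\label{eq:nonzero}
\ex\big[\mathbf 1[k\ne0]\,c\,\psi(kt+\omega u)\big]=\Phi_y(t,u)-\int_0^1\Phi_y(t',u)\,dt'.
\end{equation}

\emph{The procedure.} Let $\eta_0=\exp(-\pi^2/32)$, which equals $\ex[\psi(e)]$ for $e\sim\calN(0,1/64)$. On input $(a',b)$, with $a'$ represented in $[0,1)^d$, do the following.
\begin{enumerate}
\item Draw $y\sim\calN(0,1)$ and $z\sim\calN_d$. Reject if $|y|>\sqrt d$.
\item Draw $(c,k,\omega)$ from the sampler for $\Phi_y-1$.
\item If $k=0$, set $a=a'$. Otherwise draw $j$ uniformly from $\{0,\dots,|k|-1\}^d$ and set
\[
a=\big(a'+j-\omega z/\sqrt d\big)/k\bmod1.
\]
\item Output $(a,y,z)$ with probability
\[
\frac12\Big(r(y)+\mathbf 1[k\ne0]\,\frac{\operatorname{Re}(c\,\psi(b))}{\eta_0}\Big),
\]
and reject otherwise.
\end{enumerate}
The quantity in the last step is $1/2\pm o(1)$, so it is a valid probability. Conditioned on $(y,z,c,k,\omega)$, the point $a$ is uniform. The proposed triple thus has law $\mathsf B$, restricted to $|y|\le\sqrt d$.

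\emph{Uniform input.} Here $b$ is independent of everything else, and $\ex[\psi(b)]=0$. The acceptance probability given $(a,y,z)$ is $\frac12r(y)\mathbf 1[|y|\le\sqrt d]$. The event $|y|>\sqrt d$ has probability $\sm$ under $\Ideal$, so (b) follows.

\emph{$\lwe$ input.} Let $b\equiv s\cdot a'+e$. If $k\ne0$, then $a'\equiv ka+\omega z/\sqrt d\pmod1$. Since $s$ is an integer vector,
\[
b\equiv kt+\omega u+e\pmod1.
\]
The error $e$ is independent of $(a,y,z,c,k,\omega)$. Averaging over it turns $\psi(b)/\eta_0$ into $\psi(kt+\omega u)$. Given $(a,y,z)$, the triple $(c,k,\omega)$ still has the law produced by the sampler. By \eqref{eq:nonzero}, the acceptance probability given $(a,y,z)$ with $|y|\le\sqrt d$ is therefore
\begin{equation}\label{eq:accept}
\frac12\Big(r(y)+\Phi_y(t,u)-\int_0^1\Phi_y(t',u)\,dt'\Big).
\end{equation}
Call $(a,y,z)$ \emph{typical} if $|y|,|u|\le\sqrt d$ and $\wt g(t)=\dot g(t)$. At a typical point, $\Phi_y(t,u)$ is exactly the density of $\Real_s$. The integrals in \eqref{eq:accept} and \eqref{eq:average} differ by $\sm$, since their integrands are at most $2$ and agree outside a set of measure $\sm$. So at typical points, \eqref{eq:accept} is half the density of $\Real_s$, up to $\sm$.

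Atypical points have probability $\sm$ under both $\mathsf B$ and $\Real_s$. Indeed, in both cases $t$ is uniform, and given $t$ the variables $y$ and $u$ are Gaussians of mean $o(1)$ and variance at most $1$. Hence the measure of accepted outputs is within $\sm$ of $\frac12\Real_s$ in total variation. This proves (a).
\end{proof}

\section{Statistical Query Lower Bound}

With only two examples, the reduction consumes so few $\lwe$ samples that no assumption is needed. This is enough for an SQ lower bound, and it also verifies the normalization of our networks.

\begin{theorem}\label{thm:sq}
There is a constant $c>0$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-2^{-cd}$ over $f\sim\calF_d$, we have $|\ex[f(x)^2]-1|\le2^{-cd}$.
\item There is a valid SQ oracle of tolerance $2^{-cd}$ against which every learner making at most $2^{cd}$ queries achieves $\ex[(h(x)-f(x))^2]\le1-2^{-cd}$ with probability at most $2^{-cd}$. The probability is over $f\sim\calF_d$ and the learner's coins.
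\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:prf}(c) with $m=2$, $M=\lfloor d/6\rfloor$, $\beta=2^{-d/4}$ and $T=\infty$. By Lemma~\ref{lem:stat}, both advantages in the bound are at most $2^{-d/4}$. So two examples labeled by the same random $f$ are within total variation distance $\eta=\sm$ of $\calD_0\otimes\calD_0$.

For a query $\phi$, put $\phi_f=\ex_x[\phi(x,f(x))]$ and $\phi_\circ=\ex_{\calD_0}[\phi]$. The function $(\phi(x,y)-\phi_\circ)(\phi(x',y')-\phi_\circ)$ is bounded by $4$ and has mean zero under $\calD_0\otimes\calD_0$. Under two examples of a random $f$, its mean is $\ex_f[(\phi_f-\phi_\circ)^2]$. This is therefore at most $8\eta$, and
\begin{equation}\label{eq:cheb}
\pr_f\big[|\phi_f-\phi_\circ|>\tau\big]\le8\eta/\tau^2\qquad\text{for every }\tau>0.
\end{equation}
Part (a) follows by taking $\phi=\loss_0/(4d^{2C_0})$ and using Theorem~\ref{thm:prf}(a) and (b).

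For (b), let the oracle answer $\phi_\circ$ whenever this is valid, and $\phi_f$ otherwise. Fix the learner's coins, and consider the run in which all answers are $\phi_\circ$. Its queries and its output $h$ do not depend on $f$. By \eqref{eq:cheb}, the actual run coincides with this one except with probability $8\eta2^{3cd}$. Now apply \eqref{eq:cheb} to $\loss_h/(4d^{2C_0})$. Except with probability $\poly(d)\eta2^{2cd}$,
\[
\ex[(h(x)-f(x))^2]\ge\ex[\loss_h(x,f(x))]\ge\ex_{\calD_0}[\loss_h]-2^{-cd-1}.
\]
For small enough $c$, the right side exceeds $1-2^{-cd}$, and the two failure probabilities sum to at most $2^{-cd}$.
\end{proof}

\section{Cryptographic Hardness Based on LWE}

We now turn a learner into a test and apply Theorem~\ref{thm:prf} with many examples.

\begin{theorem}\label{thm:crypto}
There are constants $c,C>0$ with the following property. Suppose that $\calF_d$ has a $(T,\eps)$-learner, and that $S=dT/\eps$ is at most $2^{cd}$. Let $q$ be odd, and let $\ex_{e\sim\chi}|e|\le B$ with $B\ge1$. If
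\[
2n\log_2q\le d\qquad\text{and}\qquad q/B\ge S^C,
\]
then $\lwe_{n,q,\chi}$ can be solved in time $S^C$ with advantage at least $d^{-C}$.
\end{theorem}

\begin{proof}
Consider the following test. Run the learner on $T$ examples, cutting it off after $T$ steps, to obtain $h$. Estimate the mean of $\loss_h$ on $N=\lceil d^{4C_0+1}/\eps^2\rceil$ further examples, and accept if the estimate is at most $1-\eps/2$. If the learner or an evaluation of $h$ does not finish in time, use the prediction $0$.

By Hoeffding's inequality, the estimate is accurate to within $\eps/4$ except with probability $\sm$. On examples of $f\sim\calF_d$, the test accepts with probability at least $1/2-o(1)$. On samples of $\calD_0$, it accepts with probability $o(1)$, by Theorem~\ref{thm:prf}(b) and the bound $\eps\ge2^{-cd}$ with $c$ small.

Apply Theorem~\ref{thm:prf}(c) with $m=T+N\le\poly(S)$, $M=6m$ and $\beta=1/(10md^{C_0})$. For small $c$, the terms $d^{C_0}e^{-M/24}$ and $M\sm$ are $o(1)$. Hence, for some $T'=\poly(S)$,
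\[
\Adv_{1/8}(M,T')+\Adv_\beta(m,T')\ge(0.4-o(1))\,d^{-C_0}.
\]
A test can discard samples and add Gaussian noise to labels, so $\Adv_\beta(M,\poly(S))\ge d^{-C_0}/6$. If $C$ is large enough, the assumption on $q/B$ makes the last two terms in Lemma~\ref{lem:binary} $o(d^{-C_0})$. That lemma then gives $\Adv_{n,q,\chi}(M,\poly(S))\ge d^{-C_0}/(7(2d+1))$.
\end{proof}

\begin{corollary}\label{cor:crypto}
Let $\chi$ be $\calN(0,n^2)$ rounded to the nearest integer, and consider learners that are randomized Turing machines.
\begin{enumerate}[label=(\alph*)]
\item If $\calF_d$ has a $(\poly(d),1/\poly(d))$-learner, then $\lwe_{n,q,\chi}$ can be solved in polynomial time with advantage $1/\poly(n)$, for a prime $q=\poly(n)$. Hence $\mathsf{GapSVP}$ and $\mathsf{SIVP}$ can be approximated within a polynomial factor in quantum polynomial time.
\item Fix $\delta\in(0,1)$. Assume that for all large $n$ and some prime $q\in[2^{n^\delta},2^{n^\delta+1}]$, no test running in time $2^{n^\delta}$ has advantage $2^{-n^\delta}$ for $\lwe_{n,q,\chi}$. Then every $(T,\eps)$-learner for $\calF_d$ has $T/\eps\ge2^{\Omega(d^{\delta/(1+\delta)})}$.
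\end{enumerate}
\end{corollary}

\begin{proof}
We may take $B=n+1$. For (a), let $d=n^2$, so that $S=\poly(n)$. Choose a prime $q$ between $BS^C$ and $2BS^C$. Then $2n\log_2q\le d$ for large $n$, and Theorems~\ref{thm:crypto} and~\ref{thm:regev} apply.

For (b), let $n=\lfloor(d/4)^{1/(1+\delta)}\rfloor$, so that $2n\log_2q\le4n^{1+\delta}\le d$. If $S\le2^{n^\delta/(2C)}$, then $S\le2^{cd}$ and $q/B\ge S^C$. Theorem~\ref{thm:crypto} would then contradict the assumption.
\end{proof}

\begin{remark}
One can append irrelevant Gaussian coordinates to reach any dimension $d'\ge d$. If the lattice problems in (a) are hard, then networks on $\R^{d'}$ of size $(d')^{\gamma}$ cannot be learned in time $\poly(d')$, for any fixed $\gamma>0$. Under the assumption in (b), the same holds for size $(\log d')^{C'}$ whenever $C'>C_0(1+\delta)/\delta$. One can also rescale the networks to take values in $[0,1]$, as in \cite{CGKM22}. The lower bounds then hold for a fixed inverse polynomial loss.
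\end{remark}

\appendix

\section{Supporting lemmas for Section~\ref{sec:prelims}}\label{app:lwe}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Let $\vartheta$ be the density of $\calN(0,\beta^2)$ modulo $1$. Then $\max\vartheta\le1+1/(\sqrt{2\pi}\beta)\le1/\beta$. Relative to the uniform distribution, $M$ samples with secret $s$ have density $\mathcal L_s=\prod_i\vartheta(b_i-s\cdot a_i)$.

If $s\ne s'$ and $(a,b)$ is uniform, then $(b-s\cdot a,\,b-s'\cdot a)$ is uniform on $\T^2$. So $\ex[\mathcal L_s\mathcal L_{s'}]=1$. Also $\ex[\mathcal L_s^2]\le\beta^{-M}$. The mixture over $s$ therefore has $\chi^2$-divergence at most $2^{-d}\beta^{-M}$ from uniform. The total variation distance is at most the square root of this.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
For $A\in\Z_q^{M\times d}$ and $b\in\Z_q^M$, let
\[
\Psi(A,b)=\big((A+J)/q,\ b/q+e\big)\bmod1,
\]
where $J$ is uniform on $[0,1)^{M\times d}$ and $e\sim\calN(0,\beta^2\Id_M)$. Shifting $e$ by a vector $v$ changes its law by at most $\|v\|_1/\beta$ in total variation. Take $A$, $b$, $X\in\Z_q^{M\times n}$, $H\in\Z_q^{n\times d}$ and $w\in\Z_q^n$ uniform. Let $E\sim\chi^{M\times d}$, $e'\sim\chi^M$ and $A'=XH+E$. Write $\eps_0=\Adv_{n,q,\chi}(M,T+M\poly(d))$. A hybrid over the columns shows that $A$ and $A'$ are distinguishable with advantage at most $d\eps_0$.

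Torus $\lwe$ samples have the form $((A+J)/q,\ (As+Js)/q+e)$. Starting from these, we pass through the following distributions.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|l|l}
Next distribution & Cost & Reason\\ \hline
$\Psi(A,As)$ & $Md/(q\beta)$ & shift by $Js/q$\\
$\Psi(A',A's)$ & $d\eps_0$ & replace $A$ by $A'$\\
$\Psi(A',XHs)$ & $MdB/(q\beta)$ & shift by $Es/q$\\
$\Psi(A',Xw)$ & $2^{-d/4}$ & leftover hash lemma\\
$\Psi(A',Xw+e')$ & $MB/(q\beta)$ & shift by $e'/q$\\
$\Psi(A',b)$ & $\eps_0$ & $\lwe$ with matrix $X$\\
$\Psi(A,b)$ & $d\eps_0$ & replace $A'$ by $A$\\
uniform & $M/(q\beta)$ & shift by a uniform vector in $[0,1/q)^M$
\end{tabular}
\end{center}
For the fourth row, note that if $s\ne s'$, then $s-s'$ has an entry $\pm2$, which is a unit modulo $q$. So $s\mapsto Hs$ is a universal hash family, and $(H,Hs)$ is within $\sqrt{q^n/2^d}\le2^{-d/4}$ of $(H,w)$. Adding the costs proves the lemma.
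\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Draw $z_2\sim\calN(0,W^\top W-d\Id)$. Then draw $z_1$ from $\calN(0,d\Id)$ conditioned on $z_1\equiv a-z_2\pmod1$, which amounts to sampling $d$ one-dimensional discrete Gaussians. Output $x=(W^\top)^{-1}(z_1+z_2)$. The congruence holds by construction.

If $a$ is uniform, then $a-z_2\bmod1$ is uniform and independent of $z_2$. By Poisson summation, $\calN(0,d\Id)$ modulo $1$ has density $1\pm\sm$. So $(z_1,z_2)$ is within $\sm$ of a pair of independent Gaussians, and $z_1+z_2\approx\calN(0,W^\top W)$.
\end{proof}

\section{Supporting lemmas for Section~\ref{sec:main}}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Let $X_j=\mu^{-j}A_j$. Then
\[
X_{j+1}-X_j=X_j(\Id-s_js_j^\top)/(\mu K).
\]
Since $\ex[s_js_j^\top]=\Id$, this is a martingale. Stop it the first time that $\|X_j-\Id\|>1/2$. Each increment of the stopped martingale has norm at most $\frac32d/(\mu K)\le2d^{-13}$. If it stops by time $L$, then at time $L$ some entry differs from its initial value by more than $1/(2d)$. By Azuma's inequality and a union bound over the entries, this has probability at most
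\[
2d^2\exp\Big(-\frac{(2d)^{-2}}{2L(2d^{-13})^2}\Big)=2d^2\exp(-d^9/64).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:component}]
We use Doeblin's splitting argument. Let $\varphi$ be the density of $\calN(0,1/d)$ conditioned on $[-1,1]$. For large $d$, we have $\varphi\le\sqrt d/2$. Given $U_i$, mark the index $i$ with probability $2\varphi(U_i)/\sqrt d$. Each index is then marked independently with probability $d^{-1/2}$.

Condition on the set of marks and on the unmarked variables. The marked variables are independent with density $\varphi$. Replacing them by $\calN(0,1/d)$ variables costs at most $2Ne^{-d/2}$ in total variation. Their contribution to the sum becomes $\calN(0,\sigma^2)$, where $\sigma^2=d^{-1}\sum_{i\text{ marked}}\mu^{2i}$.

For $i\le K$ we have $\mu^i\ge1/3$. By a Chernoff bound, at least $K/(2\sqrt d)$ of these indices are marked, except with probability $\sm$. In that case $\sigma^2\ge d^{12.5}/18\ge\alpha^{-2}$, and we set
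\[
Y_N=\sum_{i\text{ unmarked}}\mu^iU_i+\sqrt{\sigma^2-\alpha^{-2}}\;Z.
\]
Otherwise we set $Y_N=0$. Adding the independent variable $\nu/\alpha$ restores the conditional variance $\sigma^2$, which proves the claim.
\end{proof}

\end{document}
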